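# Sharing the Regularizer: Exact Optimal Rates for Distributed Loss Minimization on Machines of Unequal Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed dual formulation of Zheng et al. (2017) gives each machine a fraction of the regularizer, proportional to its sample size. We ask how the regularizer should be divided when machine $\ell$ takes time $\tau_\ell$ to respond. Suppose that the local losses are convex and $L_\ell$-smooth, and that the regularization parameter is $\lambda$. We show that machine $\ell$ should receive the share $L_\ell\sinh^2(\theta\tau_\ell/2)$, where $\theta$ is the number for which the shares add up to $\lambda$. A single-loop local-global method then converges as $e^{-\theta t}$, and a lower bound shows that this exponent is exactly optimal, for every profile of sizes and response times. For $G_\ell$-Lipschitz losses the shares should be proportional to $G_\ell\tau_\ell$, and the optimal distance to the solution at time $T$ is $(1+o(1))\sum_\ell G_\ell\tau_\ell/(2\lambda T)$. The running time is thus governed by a quadratic mean of the response times for smooth losses, and by an arithmetic mean for Lipschitz losses.

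## 1. Introduction

When training data are spread over many machines, the machines rarely respond at the same speed. Some hold more data, and some sit behind slower links. A synchronous algorithm pays for the slowest response in every round. Most asynchronous algorithms avoid the wait, but give up the square-root dependence on the condition number that acceleration provides.

*Distributed Alternating Dual Maximization* (DADM), due to Zheng et al. (2017), suggests another remedy. It distributes the regularizer along with the data: a machine holding $n_\ell$ of the $n$ examples receives the fraction $n_\ell/n$. Any other division describes the same learning problem. Since a more strongly regularized machine makes more progress per message, the regularizer is a resource that can be moved toward slow machines. This raises the following question.

*How should the regularizer be shared, and can any algorithm do better than the best sharing?*

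We find the best shares in closed form, and prove that in the standard oracle models no algorithm improves on them. Our contributions are as follows.

**Exact rate for smooth losses** The optimal convergence exponent is the positive root $\theta_*$ of

$$\sum_{\ell=1}^m L_\ell\sinh^2(\theta_*\tau_\ell/2)=\lambda, \tag{1}$$

and the terms of this sum are the shares. For ill-conditioned problems, relative error $\epsilon$ therefore takes time about $\frac12\sqrt{\sum_\ell L_\ell\tau_\ell^2/\lambda}\,\log(1/\epsilon)$. With a balanced partition, the gain over all synchronous methods can be of order $\sqrt m$.

**Exact cost of the global regularizer** DADM allows a second regularizer $h$, handled only in the global step. We also determine the optimal exponent for $h=0$. It exceeds $\theta_*$ precisely when one machine outweighs all the others in a specific sense.

**Exact constant for Lipschitz losses** The optimal error at time $T$ is asymptotic to $\sum_\ell G_\ell\tau_\ell/(2\lambda T)$. Here the gain over synchronous methods can be of order $m$.

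The exact results allow several messages to a machine to be in transit at once. If each machine accepts only one message at a time, we determine the exponent for smooth losses up to a factor of two.

Section 2 reviews related work, and Section 3 describes the model. Sections 4 and 5 give the formulation and the algorithm. Sections 6 and 7 state the upper and lower bounds, Section 8 contains the proofs, and Section 9 concludes.

## 2. Related Work

DisDCA (Yang, 2013), CoCoA$^+$ (Ma et al., 2017) and DADM are synchronous, and so is the accelerated method Acc-DADM (Zheng et al., 2017). With $L=\sum_\ell L_\ell$, the guarantee of the latter amounts to time $\tilde O(\tau_{\max}\sqrt{1+L/\lambda})$. Wu and Wang (2025) relate CoCoA-type methods to ADMM.

Delay-tolerant methods such as those of Vanli et al. (2018) and Mishchenko et al. (2018) are not accelerated. For a single delay $\tau$, Arjevani et al. (2020) identified the optimal order $\tau\sqrt{L/\lambda}$. Time complexities of stochastic gradient methods with unequal workers were studied by Tyurin and Richtárik (2023) and Mahran et al. (2026). For heterogeneous data, the optimal bound of Tyurin and Richtárik charges its noise-free term to the slowest worker, because only the smoothness of the total objective is constrained.

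The closest upper bounds come from methods that call different components at different frequencies. Accelerated gradient sliding (Lan and Ouyang, 2022) gives the right order for two classes of machines. With more classes, one can group the machines by speed and apply non-uniform accelerated coordinate ascent (Allen-Zhu et al., 2016) to the groups. The resulting guarantee can exceed ours by the square root of the number of groups. For Lipschitz objectives, Zhang and Jaillet (2025) update dual blocks with different periods and obtain upper bounds in terms of an average period. The arithmetic mean in our Lipschitz bound is therefore anticipated there. To our knowledge, the exact rates and the matching lower bounds for every profile are new.

The ingredients of our algorithm are classical. It is a Peaceman–Rachford iteration (Lions and Mercier, 1979), and Proposition 3(a) is the contraction bound of Giselsson and Boyd (2017). The stability of reflected messages under constant delays is the principle behind wave variables (Anderson and Spong, 1989), which Hatanaka et al. (2018) used in distributed optimization. For two functions without delays, Briceño-Arias and Roldán (2026) optimized the transfer of a quadratic term between the functions. Linearly growing weights go back to Chambolle and Pock (2011), and Chari et al. (2026) found the sharp constant for two non-smooth functions.

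Our lower bounds build on the chain of Nesterov (2004) and its division among machines (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). In those constructions the machines take turns advancing one chain. In ours, machine $\ell$ holds links of length $\tau_\ell$ and all machines act on the same coordinates, so that their contributions add.

## 3. Preliminaries

All norms are Euclidean, and $\operatorname{prox}_f(v)=\arg\min_x[f(x)+\frac12\|x-v\|^2]$. A convex **$L$-smooth** function satisfies

$$\|\nabla f(x)-\nabla f(y)\|^2\le L\,(\nabla f(x)-\nabla f(y))^\top(x-y). \tag{2}$$

We consider the problem

$$\min_{w\in\mathbb R^d}\Big[P(w):=\sum_{\ell=1}^m f_\ell(w)+\frac\lambda2\|w\|^2+h(w)\Big], \tag{3}$$

with minimizer $w^*$. Machine $\ell$ holds the convex function $f_\ell:\mathbb R^d\to\mathbb R$, and a server holds the closed proper convex function $h$. We assume either that each $f_\ell$ is $L_\ell$-smooth or that each $f_\ell$ is $G_\ell$-Lipschitz, with positive constants.

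The objective of Zheng et al. (2017), divided by $n$, has this form with $f_\ell(w)=\frac1n\sum_{i\in S_\ell}\phi_i(X_i^\top w)$. Their 1-strongly convex regularizer $g$ is covered by moving $\lambda(g-\frac12\|\cdot\|^2)$ into $h$. If each $\phi_i$ is $(1/\gamma)$-smooth and $\|X_i\|^2\le R$, we may take $L_\ell=n_\ell R/(n\gamma)$.

Time is counted in ticks $t=0,1,\dots$. A message sent to machine $\ell$ at tick $t$ is answered by tick $t+\tau_\ell$, where the **latency** $\tau_\ell$ is a positive integer. We write $\tau_{\max}=\max_\ell\tau_\ell$. Early replies can be buffered, so we assume that each reply takes exactly $\tau_\ell$ ticks. The reply to the message of tick $t$ does not depend on later messages. The server's own computation takes no time. A machine is **blocking** if it accepts only one message at a time.

## 4. Distributed Formulation with General Shares

Choose **shares** $\lambda_\ell>0$ with $\sum_\ell\lambda_\ell=\lambda$. Problem (3) is equivalent to

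$$\min_{w,\{w_\ell\}}\ \sum_{\ell=1}^m\Big[f_\ell(w_\ell)+\frac{\lambda_\ell}2\|w_\ell\|^2\Big]+h(w)\qquad\text{s.t. } w_\ell=w\ \text{ for all }\ell .$$

DADM uses $\lambda_\ell=\lambda n_\ell/n$. By optimality of $w^*$, there are $g_\ell^*\in\partial f_\ell(w^*)$ such that the multipliers $\beta_\ell^*:=-g_\ell^*-\lambda_\ell w^*$ satisfy $\sum_\ell\beta_\ell^*\in\partial h(w^*)$.

For smooth losses we describe each share, together with a proximal weight $\rho_\ell$, by one parameter $\eta_\ell>0$:

$$\lambda_\ell=L_\ell\sinh^2\frac{\eta_\ell}2=\frac{L_\ell}2(\cosh\eta_\ell-1),\qquad \rho_\ell=\frac{L_\ell}2\sinh\eta_\ell. \tag{4}$$

We will see that machine $\ell$ then contracts the error of each message by $e^{-\eta_\ell}$. All machines contract at the same rate per tick when $\eta_\ell=\theta\tau_\ell$, and the constraint on the shares becomes (1). With equal latencies and $L_\ell\propto n_\ell$, we recover the shares of DADM.

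**Proposition 1** *The root of (1) satisfies*

$$\frac{\sum_\ell L_\ell\tau_\ell^2}{4\lambda}\ \le\ \frac1{\theta_*^2}\ \le\ \frac{\sum_\ell L_\ell\tau_\ell^2}{4\lambda}+\frac{\tau_{\max}^2}{12}.$$

## 5. Reflected DADM

Algorithm 1 performs a global step at every tick, using the replies that arrive at that tick. The weights may depend on time, and $\rho^{(t)}=\sum_\ell\rho_\ell^{(t)}$.

---

**Algorithm 1** Reflected DADM

**Input:** shares $\lambda_\ell$, weights $\rho_\ell^{(t)}>0$, a point $w^{\rm init}$, vectors $g_\ell^{\rm init}$.

**Initialize:** $a_\ell^{(t)}=(\rho_\ell^{(t)}-\lambda_\ell)w^{\rm init}-g_\ell^{\rm init}$ for $0\le t<\tau_\ell$.

**for** $t=0,1,2,\dots$ **do**

(**Global step**) Compute

$$w^{(t)}=\arg\min_w\Big[\frac{\rho^{(t)}}2\|w\|^2-w^\top\sum_\ell a_\ell^{(t)}+h(w)\Big],\qquad \beta_\ell^{(t)}=a_\ell^{(t)}-\rho_\ell^{(t)}w^{(t)},$$

and send $b_\ell^{(t)}=\rho_\ell^{(t)}w^{(t)}-\beta_\ell^{(t)}$ to machine $\ell$.

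(**Local step**) Machine $\ell$ computes

$$w_\ell^{(t)}=\arg\min_x\Big[f_\ell(x)+\frac{\lambda_\ell+\rho_\ell^{(t)}}2\|x\|^2-x^\top b_\ell^{(t)}\Big]$$

and replies with $a_\ell^{(t+\tau_\ell)}=\big(\rho_\ell^{(t)}+\rho_\ell^{(t+\tau_\ell)}\big)w_\ell^{(t)}-b_\ell^{(t)}$.

**end for**

---

Up to a constant, the local objective equals

$$f_\ell(x)+\frac{\lambda_\ell}2\|x\|^2+x^\top\beta_\ell^{(t)}+\frac{\rho_\ell^{(t)}}2\|x-w^{(t)}\|^2 .$$

This is the local objective of Acc-DADM with machine-dependent coefficients, so its dual can be maximized by ProxSDCA as before. There is no outer loop, and every message is a single vector.

A hat denotes the deviation from the optimum:

$$\hat w=w-w^*,\quad \hat\beta_\ell=\beta_\ell-\beta_\ell^*,\quad \hat a_\ell^{(t)}=a_\ell^{(t)}-\rho_\ell^{(t)}w^*-\beta_\ell^*,\quad \hat b_\ell^{(t)}=b_\ell^{(t)}-\rho_\ell^{(t)}w^*+\beta_\ell^* .$$

The analysis rests on two facts. The global step does not amplify errors, and the local step reduces them by an amount that depends on the share.

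**Proposition 2** *At every tick, $\chi:=\hat w^\top\sum_\ell\hat\beta_\ell\ge0$, and*

$$\sum_\ell\frac{\|\hat b_\ell\|^2}{\rho_\ell}\le\sum_\ell\frac{\|\hat a_\ell\|^2}{\rho_\ell},\qquad \rho\|\hat w\|^2+2\chi\le\sum_\ell\frac{\|\hat a_\ell\|^2}{\rho_\ell},\qquad 2\rho_\ell^2\|\hat w\|^2\le\|\hat a_\ell\|^2+\|\hat b_\ell\|^2 .$$

**Proposition 3** *The following hold for an arbitrary message $b_\ell^{(t)}$.*

*(a) If $f_\ell$ is $L_\ell$-smooth and the share and constant weight are given by (4), then $\|\hat a_\ell^{(t+\tau_\ell)}\|\le e^{-\eta_\ell}\|\hat b_\ell^{(t)}\|$.*

*(b) If $f_\ell$ is convex and $\rho_\ell^{(t+\tau_\ell)}=\rho_\ell^{(t)}+2\lambda_\ell$, then $\|\hat a_\ell^{(t+\tau_\ell)}\|\le\|\hat b_\ell^{(t)}\|$.*

## 6. Convergence Analysis

Throughout, $D=\|w^{\rm init}-w^*\|$ and $L=\sum_\ell L_\ell$.

### 6.1 Smooth losses

For smooth losses we take $g_\ell^{\rm init}=\nabla f_\ell(w^{\rm init})$, which costs one preliminary exchange of $\tau_{\max}$ ticks.

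**Theorem 4** *Assume that each $f_\ell$ is $L_\ell$-smooth, and use (4) with $\eta_\ell=\theta_*\tau_\ell$. Then*

$$\|w^{(t)}-w^*\|\le\delta_t:=\frac2{\theta_*}e^{-\theta_*t}D,\qquad P(w^{(t)})-P(w^*)\le(L+\lambda)\delta_t^2 .$$

*If the local problems of tick $s$ are solved only to within distance $\varepsilon_s$, both bounds hold after adding $2\sum_{s<t}e^{-\theta_*(t-s-\tau_{\max})}\varepsilon_s$ to $\delta_t$.*

Blocking machines are handled by averaging messages. Compute the parameters and the initialization for the latencies $\tau_\ell'=2\tau_\ell-1$, and let $\theta'$ be the corresponding root of (1). For machine $\ell$, cut time into consecutive windows of $\tau_\ell$ ticks. At the last tick of a window $W$, send the average of the $b_\ell^{(s)}$, $s\in W$, with weights proportional to $e^{2\theta's}$. Use the reply as $a_\ell^{(s+\tau_\ell')}$ for every $s\in W$. The reply arrives exactly when it is first needed, and by the time the next message is sent.

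**Corollary 5** *With exact local steps, the blocking variant satisfies the two bounds of Theorem 4 with $\theta'$ in place of $\theta_*$. Moreover, $\theta'\ge\theta_*/2$.*

**Remark 6** *Take a balanced partition with $L/\lambda\gg m$. Let one machine have latency $\sqrt m$ and the others latency 1. The slow machine receives about half of the regularizer, and it lengthens the run by a factor of about $\sqrt2$. It lengthens a synchronous run by a factor of $\sqrt m$. Slow machines also get easier local problems, since the local condition number is at most $\coth(\theta_*\tau_\ell/2)$.*

**Remark 7** *The latencies need not be known. Start by guessing 1 for each of them. Whenever a reply is overdue, increase that guess by one and restart from the last iterate. There are at most $\sum_\ell\tau_\ell$ restarts, and every run has exponent at least $\theta_*$. Only the factor in front of $e^{-\theta_*t}$ changes.*

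### 6.2 Smooth losses without a global regularizer

When $h=0$ and $m\ge2$, other shares can be better. Define

$$C(\theta)=\sum_\ell L_\ell\cosh\theta\tau_\ell,\qquad \Delta(\theta)=\Big(2\max_\ell L_\ell\sinh\theta\tau_\ell-\sum_\ell L_\ell\sinh\theta\tau_\ell\Big)_+ .$$

Thus $\Delta>0$ means that one of the numbers $L_\ell\sinh\theta\tau_\ell$ exceeds the sum of the others. Equation (1) reads $C(\theta_*)=L+2\lambda$. Let $\theta_0$ be the smallest positive root of

$$C(\theta_0)^2-\Delta(\theta_0)^2=(L+2\lambda)^2. \tag{5}$$

A root exists because $C-\Delta\ge\min_\ell L_\ell$ and $C\to\infty$. We have $\theta_0\ge\theta_*$, with equality if and only if $\Delta(\theta_*)=0$.

**Theorem 8** *Assume that $h=0$, $m\ge2$ and each $f_\ell$ is $L_\ell$-smooth. Number the machines so that $\ell=1$ maximizes $L_\ell\sinh\theta_0\tau_\ell$, and define $\sigma\ge0$ by $\tanh\sigma=\Delta(\theta_0)/C(\theta_0)$. Use (4) with*

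$$\eta_1=\theta_0\tau_1-\sigma,\qquad \eta_\ell=\theta_0\tau_\ell+\sigma\quad(\ell>1).$$

*Then all $\eta_\ell$ are positive, the shares add up to $\lambda$, and $\|w^{(t)}-w^*\|\le c\,e^{-\theta_0t}D$, where $c$ depends only on $\lambda$, $(L_\ell)$ and $(\tau_\ell)$.*

### 6.3 Non-smooth, Lipschitz losses

**Theorem 9** *Assume that each $f_\ell$ is $G_\ell$-Lipschitz, and let $\Gamma=\sum_\ell G_\ell\tau_\ell$. Use*

$$\lambda_\ell=\frac{\lambda G_\ell\tau_\ell}\Gamma,\qquad \rho_\ell^{(t)}=\frac{2\lambda G_\ell}\Gamma(t+1),\qquad g_\ell^{\rm init}=0 .$$

*If $K\ge1$ and $T\ge K+\tau_{\max}$, the average $\bar w$ of $w^{(T-K+1)},\dots,w^{(T)}$ satisfies*

$$\|\bar w-w^*\|\le\sqrt{1+\frac{\tau_{\max}}K}\ \frac{\Gamma+\lambda\tau_{\max}D}{2\lambda(T-K)}. \tag{6}$$

*With one restart, the error at tick $T$ is at most $(1+o(1))\,\Gamma/(2\lambda T)$ as $T\to\infty$, uniformly over all problems with the given $\lambda$, $(G_\ell)$ and $(\tau_\ell)$.*

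**Remark 10** *To control the objective value, or to use blocking machines, replace $f_\ell$ by its Moreau envelope with smoothness $L_\ell=\Gamma G_\ell/(\epsilon\tau_\ell)$. This lowers $P$ by at most $\sum_\ell G_\ell^2/(2L_\ell)=\epsilon/2$, and $\sum_\ell L_\ell\tau_\ell^2=\Gamma^2/\epsilon$. By Proposition 1 and Theorem 4 or Corollary 5, primal sub-optimality $\epsilon$ takes $\tilde O(\tau_{\max}+\Gamma/\sqrt{\lambda\epsilon})$ ticks.*

## 7. Lower Bounds

We consider two classes of algorithms.

In a **span method**, the server and each machine maintain a linear subspace, initially $\{0\}$. Each party may add the vectors it receives. For any $v$ in its own subspace and any $c>0$, the server may add $\operatorname{prox}_{ch}(v)$. Likewise, machine $\ell$ may add $\operatorname{prox}_{cf_\ell}(v)$ and the least-norm subgradient of $f_\ell$ at $v$. Messages are taken from the sender's subspace, and the output from the server's. Local computation, message length and randomization are unrestricted. Algorithm 1 belongs to this class when started from $0$ or $\operatorname{prox}_{h/\lambda}(0)$.

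In a **deterministic oracle method**, the server knows $h$ and follows an arbitrary deterministic rule. At each tick it requests such proximal points or subgradients at a number of points bounded independently of the dimension.

**Theorem 11** *Fix $\lambda$, $(L_\ell)$, $(\tau_\ell)$, a tick $T$ and a number $c<1$. For every method in either class, there is a problem (3) with $L_\ell$-smooth quadratic losses and $w^*\neq0$ on which the output $w$ at tick $T$ satisfies*

$$\|w-w^*\|\ge c\,e^{-\theta_*T}\|w^*\| .$$

*Here $h$ is the indicator function of a subspace. If $m\ge2$, there is also such a problem with $h=0$ and with $\theta_0$ in place of $\theta_*$.*

**Theorem 12** *Fix $\lambda$, $(G_\ell)$ and $(\tau_\ell)$. For every method in either class and every $T$, there is a problem (3) with $G_\ell$-Lipschitz losses on which the output $w$ at tick $T$ satisfies*

$$\|w-w^*\|\ge(1-o(1))\frac\Gamma{2\lambda T}\qquad(T\to\infty).$$

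*If $2\max_\ell G_\ell<\sum_\ell G_\ell$, we can take $h=0$.*

By Theorems 4 and 11, the best worst-case relative error at tick $T\ge\tau_{\max}$ lies between $e^{-\theta_*T}$ and $(2/\theta_*)e^{-\theta_*(T-\tau_{\max})}$. The exponent in Theorem 8 and the leading constant in Theorem 9 are optimal as well. A synchronous method is subject to the same lower bounds with every $\tau_\ell$ replaced by $\tau_{\max}$.

**Remark 13** *The dimension of the hard problems grows with $T$. Each hard $f_\ell$ can be realized by $n_\ell$ copies of one example $X_i\in\mathbb R^{d\times q}$ with orthogonal columns. The bounds are therefore also sharp in the parameters $(R,\gamma,n_\ell)$ of Zheng et al. (2017) when $q$ is unrestricted. For $q=1$ we claim sharpness only in terms of $L_\ell$ and $G_\ell$. The bounds with $h\ne0$ use the fact that $h$ is confined to the global step, as it is in DADM.*

## 8. Proofs

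We first prove the propositions. The upper bounds then follow by tracking the total error of the messages in transit. The lower bounds come last.

### 8.1 Proof of Proposition 1

The left inequality follows from $\sinh x\ge x$. The right one is immediate if $\theta_*^2\tau_{\max}^2\ge12$. Otherwise, note that

$$\frac{\sinh^2x}{x^2}=\sum_{k\ge0}\frac{2\cdot4^k}{(2k+2)!}x^{2k}\le\frac1{1-x^2/3}\qquad(0<x^2<3),$$

because successive coefficients have ratio at most $1/3$. Hence (1) gives $\lambda(1-\theta_*^2\tau_{\max}^2/12)\le\theta_*^2\sum_\ell L_\ell\tau_\ell^2/4$. Divide by $\lambda\theta_*^2$. ■

### 8.2 Proof of Proposition 2

Optimality in the global step gives $\sum_\ell\beta_\ell\in\partial h(w)$, so $\chi\ge0$ by monotonicity of $\partial h$. We have $\hat a_\ell=\rho_\ell\hat w+\hat\beta_\ell$ and $\hat b_\ell=\rho_\ell\hat w-\hat\beta_\ell$. The sums $\sum_\ell\|\hat a_\ell\|^2/\rho_\ell$ and $\sum_\ell\|\hat b_\ell\|^2/\rho_\ell$ therefore equal

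$$\rho\|\hat w\|^2+\sum_\ell\frac{\|\hat\beta_\ell\|^2}{\rho_\ell}\pm2\chi ,$$

respectively. This proves the first two inequalities. The third follows from the parallelogram law. ■

### 8.3 Proof of Proposition 3

Let $x=w_\ell^{(t)}-w^*$. Optimality in the local step gives $b_\ell^{(t)}=(\rho_\ell^{(t)}+\lambda_\ell)w_\ell^{(t)}+g$ for some $g\in\partial f_\ell(w_\ell^{(t)})$. With $v=g-g_\ell^*$, the errors of the message and of the reply are

$$\hat b=(\rho_\ell^{(t)}+\lambda_\ell)x+v,\qquad \hat a=(\rho_\ell^{(t+\tau_\ell)}-\lambda_\ell)x-v .$$

In case (b) the two coefficients of $x$ are equal and $x^\top v\ge0$, which proves the claim.

In case (a), put $p=L_\ell x/2$ and $u=v-p$. Inequality (2) says that $\|u\|\le\|p\|$. By (4), $\rho_\ell+\lambda_\ell=\frac{L_\ell}2(e^{\eta_\ell}-1)$ and $\rho_\ell-\lambda_\ell=\frac{L_\ell}2(1-e^{-\eta_\ell})$. Hence

$$\hat b=e^{\eta_\ell}p+u,\qquad \hat a=-e^{-\eta_\ell}p-u, \tag{7}$$

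and $\|\hat b\|^2-e^{2\eta_\ell}\|\hat a\|^2=(e^{2\eta_\ell}-1)(\|p\|^2-\|u\|^2)\ge0$. ■

### 8.4 Proof of Theorem 4

For positive numbers $\omega_t$, define

$$A_\ell^{(t)}=\frac{\omega_t\|\hat a_\ell^{(t)}\|^2}{\rho_\ell^{(t)}},\qquad B_\ell^{(t)}=\frac{\omega_t\|\hat b_\ell^{(t)}\|^2}{\rho_\ell^{(t)}},\qquad E_t=\sum_\ell\sum_{s=t}^{t+\tau_\ell-1}A_\ell^{(s)} .$$

Proposition 2 gives

$$\sum_\ell B_\ell^{(t)}\le\sum_\ell A_\ell^{(t)}. \tag{8}$$

Write $\theta=\theta_*$ and take $\omega_t=e^{2\theta t}$. By Proposition 3(a), $A_\ell^{(t+\tau_\ell)}\le B_\ell^{(t)}$. Therefore

$$E_{t+1}-E_t=\sum_\ell\big(A_\ell^{(t+\tau_\ell)}-A_\ell^{(t)}\big)\le0 .$$

The errors of the initial replies have the form of $\hat a$ in (7), with $x=w^{\rm init}-w^*$. Their norms are thus at most $2\|p\|=L_\ell D$. For $\tau\ge1$,

$$\sum_{s=0}^{\tau-1}e^{2\theta s}=e^{\theta(\tau-1)}\frac{\sinh\theta\tau}{\sinh\theta}\le\frac{\sinh^2\theta\tau}{\sinh^2\theta}.$$

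Since $L_\ell\sinh\theta\tau_\ell=2\rho_\ell$, we obtain $E_0\le4\rho D^2/\theta^2$. Proposition 2 now yields

$$\rho\|\hat w^{(t)}\|^2+2\chi\le e^{-2\theta t}\sum_\ell A_\ell^{(t)}\le e^{-2\theta t}E_0\le\rho\,\delta_t^2, \tag{9}$$

which is the first bound.

For the second, $\sum_\ell\nabla f_\ell(w^{(t)})+\lambda w^{(t)}+\sum_\ell\beta_\ell^{(t)}$ is a subgradient of $P$ at $w^{(t)}$, and the same expression vanishes at the optimum. Convexity gives

$$P(w^{(t)})-P(w^*)\le(L+\lambda)\|\hat w^{(t)}\|^2+\chi .$$

Since $\rho\le C(\theta)/2\le L+\lambda$, inequality (9) bounds the right side by $(L+\lambda)\delta_t^2$.

Finally, an error $\varepsilon_s$ in a local solution changes the reply by at most $2\rho_\ell\varepsilon_s$. The triangle inequality then gives $\sqrt{E_{s+1}}\le\sqrt{E_s}+2\sqrt\rho\,e^{\theta(s+\tau_{\max})}\varepsilon_s$. Sum over $s<t$ and use $E_t$ in place of $E_0$ in (9). ■

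### 8.5 Proof of Corollary 5

Since $\tau_\ell'\le2\tau_\ell$, equation (1) gives $\theta'\ge\theta_*/2$. Take $\omega_t=e^{2\theta't}$. For each window $W$ of machine $\ell$, Proposition 3(a) and Jensen's inequality give

$$\sum_{s\in W}A_\ell^{(s+\tau_\ell')}\le\sum_{s\in W}B_\ell^{(s)} .$$

A window whose reply is used by tick $t$ ends before tick $t$. Hence

$$\sum_{s\le t}A_\ell^{(s)}\le\sum_{s<\tau_\ell'}A_\ell^{(s)}+\sum_{s<t}B_\ell^{(s)} .$$

Sum over $\ell$ and apply (8) at each $s<t$. This gives $\sum_\ell A_\ell^{(t)}\le E_0$, where $E_0$ is defined with the latencies $\tau_\ell'$. The bound on $E_0$ and the argument from (9) are unchanged. ■

### 8.6 Proof of Theorem 8

If $\sigma=0$, this is Theorem 4. Otherwise, evaluate $C$ and $\Delta$ at $\theta_0$. The addition formulas and (5) give

$$\sum_\ell L_\ell\cosh\eta_\ell=C\cosh\sigma-\Delta\sinh\sigma=L+2\lambda,$$

$$L_1\sinh\eta_1-\sum_{\ell>1}L_\ell\sinh\eta_\ell=\Delta\cosh\sigma-C\sinh\sigma=0 .$$

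The first identity says that the shares add up to $\lambda$. The second says that $\rho_1=\sum_{\ell>1}\rho_\ell$, and in particular that $\eta_1>0$.

Since $h=0$, we have $2\rho_1\hat w=\sum_\ell\hat a_\ell$. Hence $\hat b_1=2\rho_1\hat w-\hat a_1=\sum_{\ell>1}\hat a_\ell$. Take $\omega_t=e^{2\theta_0t}$. The Cauchy–Schwarz inequality gives $B_1^{(t)}\le\sum_{\ell>1}A_\ell^{(t)}$, and Proposition 3(a) gives

$$A_1^{(t+\tau_1)}\le e^{2\sigma}B_1^{(t)},\qquad A_\ell^{(t+\tau_\ell)}\le e^{-2\sigma}B_\ell^{(t)}\quad(\ell>1).$$

Let $\tilde E_t$ be $E_t$ with the terms for $\ell>1$ multiplied by $e^{2\sigma}$. Then

$$\tilde E_{t+1}-\tilde E_t\le(e^{2\sigma}-1)\Big(B_1^{(t)}-\sum_{\ell>1}A_\ell^{(t)}\Big)+\sum_\ell\big(B_\ell^{(t)}-A_\ell^{(t)}\big)\le0 .$$

Thus $\rho\|\hat w^{(t)}\|^2\le e^{-2\theta_0t}\tilde E_0$. The initial errors again have norm at most $L_\ell D$, which completes the proof. ■

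### 8.7 Proof of Theorem 9

Let $c_\ell=2\lambda G_\ell/\Gamma$, so that $c_\ell\tau_\ell=2\lambda_\ell$. Take $\omega_t=t+1$. Then $A_\ell^{(t)}=\|\hat a_\ell^{(t)}\|^2/c_\ell$ and $B_\ell^{(t)}=\|\hat b_\ell^{(t)}\|^2/c_\ell$. Proposition 3(b) gives $A_\ell^{(t+\tau_\ell)}\le B_\ell^{(t)}$, so $E_t\le E_0$ as before.

For $0\le s<\tau_\ell$ we have $0<\rho_\ell^{(s)}\le2\lambda_\ell$, and hence

$$\|\hat a_\ell^{(s)}\|=\|(\rho_\ell^{(s)}-\lambda_\ell)(w^{\rm init}-w^*)+g_\ell^*\|\le\lambda_\ell D+G_\ell\le G_\ell\Big(1+\frac{\lambda\tau_{\max}D}\Gamma\Big).$$

It follows that $E_0\le(\Gamma+\lambda\tau_{\max}D)^2/(2\lambda)$.

We also track the outgoing messages. Set $B_\ell^{(s)}=A_\ell^{(s+\tau_\ell)}$ for $-\tau_\ell\le s<0$, and let $E_t'=\sum_\ell\sum_{s=t-\tau_\ell}^{t-1}B_\ell^{(s)}$. Then $E_0'=E_0$, and by (8),

$$E'_{t+1}-E'_t=\sum_\ell\big(B_\ell^{(t)}-B_\ell^{(t-\tau_\ell)}\big)\le\sum_\ell\big(B_\ell^{(t)}-A_\ell^{(t)}\big)\le0 .$$

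Let $I=\{T-K+1,\dots,T\}$, and continue the algorithm past $T$ for the purpose of the analysis. For $s\in I$, the term $A_\ell^{(s)}$ occurs in exactly $\tau_\ell$ of the sums $E_t$, and at most $K+\tau_{\max}$ of these sums are involved altogether. The same holds for $B_\ell^{(s)}$ and the sums $E_t'$. The third inequality of Proposition 2 and $\sum_\ell c_\ell\tau_\ell=2\lambda$ now give

$$4\lambda\sum_{s\in I}(s+1)^2\|\hat w^{(s)}\|^2\le\sum_{s\in I}\sum_\ell\tau_\ell\big(A_\ell^{(s)}+B_\ell^{(s)}\big)\le2(K+\tau_{\max})E_0 .$$

Inequality (6) follows by convexity of the squared norm.

For the last claim, start from $w^{\rm init}=\operatorname{prox}_{h/\lambda}(0)$. Since $w^*=\operatorname{prox}_{h/\lambda}(-\sum_\ell g_\ell^*/\lambda)$, we have $D\le\sum_\ell G_\ell/\lambda$. Let $K=\lceil\sqrt T\rceil$. By (6), a run of $2K$ ticks reduces the distance to $O(T^{-1/2})$. Restart from its output and apply (6) to the remaining $T-2K$ ticks. ■

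### 8.8 Proof of Theorem 11

We work in $(\mathbb R^3)^N$. For $v\in\mathbb R^3$, let $[v]_t$ be the copy of $v$ in block $t$, and set $[v]_t=0$ for $t\notin\{1,\dots,N\}$. Fix a unit vector $\xi\in\mathbb R^3$ and let $H=\operatorname{span}\{[\xi]_1,\dots,[\xi]_N\}$. The following lemma is used for both lower bounds.

**Lemma 14** *Let $h$ be zero or the indicator of $H$. Let $f_\ell(w)=\sum_s\varphi_{\ell,s}(X_{\ell,s}^\top w)$, where*

1. *for each $\ell$, the vectors $X_{\ell,s}$ are mutually orthogonal;*
2. *$X_{\ell,s}$ is supported on blocks $s$ and $s+\tau_\ell$;*
3. *$\varphi_{\ell,s}$ is convex, and is minimized at $0$ when $s\ge1$.*

*Then the output of a span method at tick $T$ vanishes on all blocks $t>T$. The same holds for a deterministic oracle method, after a suitable isometric embedding of the problem into a larger space.*

**Proof** By orthogonality, $\operatorname{prox}_{cf_\ell}(v)-v$ and the least-norm subgradient at $v$ are combinations of the $X_{\ell,s}$, and the coefficient of $X_{\ell,s}$ depends on $v$ only through $X_{\ell,s}^\top v$. This coefficient is zero if $s\ge1$ and $X_{\ell,s}^\top v=0$.

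Let $V_t$ be the span of the first $t$ blocks, and let

$$U_{\ell,t}=V_t+\operatorname{span}\{X_{\ell,s}:s\le t\}\subseteq V_{t+\tau_\ell}.$$

For $s>t\ge0$, the vector $X_{\ell,s}$ is orthogonal to $U_{\ell,t}$. The operations of machine $\ell$ therefore preserve $U_{\ell,t}$, and those of the server preserve $V_t$. By induction on $t$, the server's subspace at tick $t$ lies in $V_t$, and the reply to its message lies in $V_{t+\tau_\ell}$.

For a deterministic oracle method, take a sufficiently large space $H_1\oplus H_2$, and let $h$ be zero or the indicator of $H_1$. At the start of tick $t$, place $[\xi]_t$ in $H_1$ and the rest of block $t$ in $H_2$, orthogonally to all earlier blocks and queries. After tick $T$, place the remaining blocks in the same way, and orthogonally to the output. A query made at tick $t$ is then orthogonal to all later blocks. Its answer involves only the $X_{\ell,s}$ with $s\le t$, and these are fixed by the time the answer arrives. The construction is therefore consistent, and the embedding preserves the minimizer. ■

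**Proof of Theorem 11.** For the first claim let $\theta=\theta_*$ and $\eta_\ell=\theta\tau_\ell$. For the second let $\theta=\theta_0$ and take $\eta_\ell$ from Theorem 8. Let $N>\max(T,\tau_{\max})$. We construct a problem whose minimizer is

$$w^*=\sum_{t=1}^Ne^{-\theta t}[\xi]_t .$$

Define $\psi_\ell\in(0,\pi/2)$ by $\tan\psi_\ell=e^{\theta\tau_\ell-\eta_\ell}$. Let $\zeta_\ell\perp\xi$ be unit vectors, to be chosen below. The vectors

$$y_\ell=\cos\psi_\ell\,\xi+\sin\psi_\ell\,\zeta_\ell,\qquad z_\ell=\sin\psi_\ell\,\xi-\cos\psi_\ell\,\zeta_\ell$$

are orthonormal. For $1-\tau_\ell\le s\le N$, set $X_{\ell,s}=([y_\ell]_s-[z_\ell]_{s+\tau_\ell})/\sqrt2$ and

$$\varphi_{\ell,s}(u)=\frac{L_\ell}2\cdot\begin{cases}\big(u+e^{-\theta s}\cos\psi_\ell/\sqrt2\big)^2,& s\le0,\\ u^2,&1\le s\le N-\tau_\ell,\\ (1-e^{-\eta_\ell})\,u^2,& s>N-\tau_\ell .\end{cases}$$

The conditions of Lemma 14 hold. Since $\|X_{\ell,s}\|\le1$, the function $f_\ell$ is $L_\ell$-smooth. In all three cases,

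$$\varphi_{\ell,s}'(X_{\ell,s}^\top w^*)=\frac{L_\ell}{\sqrt2}\,e^{-\theta s}\big(\cos\psi_\ell-e^{-\theta\tau_\ell}\sin\psi_\ell\big).$$

Block $t$ of $\nabla f_\ell(w^*)$ receives contributions from $s=t$ and $s=t-\tau_\ell$. It equals

$$\frac{L_\ell}2e^{-\theta t}\big(\cos\psi_\ell-e^{-\theta\tau_\ell}\sin\psi_\ell\big)\big(y_\ell-e^{\theta\tau_\ell}z_\ell\big)=\frac{L_\ell}2e^{-\theta t}\big(\xi+\sinh(\theta\tau_\ell)\,\zeta_\ell+\cosh(\theta\tau_\ell)\,\nu_\ell\big),$$

where $\nu_\ell=-\sin(2\psi_\ell)\,\xi+\cos(2\psi_\ell)\,\zeta_\ell$. Block $t$ of $\lambda w^*+\sum_\ell\nabla f_\ell(w^*)$ is therefore $\frac12e^{-\theta t}r$, with

$$r=(L+2\lambda)\,\xi+\sum_\ell L_\ell\sinh(\theta\tau_\ell)\,\zeta_\ell+\sum_\ell L_\ell\cosh(\theta\tau_\ell)\,\nu_\ell .$$

We verify that $w^*$ is optimal in each of three cases.

- *$h$ is the indicator of $H$.* Here $\psi_\ell=\pi/4$, $\nu_\ell=-\xi$ and $C(\theta)=L+2\lambda$. Thus $r\perp\xi$ for any choice of the $\zeta_\ell$, which is the optimality condition on $H$.
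- *$h=0$ and $\Delta(\theta)=0$.* Again $r=\sum_\ell L_\ell\sinh(\theta\tau_\ell)\zeta_\ell$. No coefficient exceeds the sum of the others, so the coefficients are the side lengths of a closed, possibly degenerate, polygon in the plane $\xi^\perp$. Taking the directions of its sides as the $\zeta_\ell$ gives $r=0$.
- *$h=0$ and $\Delta(\theta)>0$.* Take $\zeta_1=\zeta$ and $\zeta_\ell=-\zeta$ for $\ell>1$. Since $\tan\psi_1=e^\sigma$ and $\tan\psi_\ell=e^{-\sigma}$ for $\ell>1$, every $\nu_\ell$ equals $-\xi/\cosh\sigma-\zeta\tanh\sigma$. Hence $r=(L+2\lambda-C/\cosh\sigma)\,\xi+(\Delta-C\tanh\sigma)\,\zeta=0$.

Lemma 14 now gives

$$\frac{\|w-w^*\|^2}{\|w^*\|^2}\ge\frac{e^{-2\theta T}-e^{-2\theta N}}{1-e^{-2\theta N}} .$$

The right side tends to $e^{-2\theta T}$ as $N\to\infty$. ■

### 8.9 Proof of Theorem 12

We may assume $T\ge\tau_{\max}$. Let $N=T+\tau_{\max}$, and fix $t_0\ge\tau_{\max}$ independently of $T$. Put $j_s=1/(s+t_0)$ for $-\tau_{\max}<s\le T$, and $j_s=0$ for $s>T$. For a scale $\alpha>0$, define $x_t>0$ and $w^*$ by

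$$\lambda x_t^2=\alpha\sum_\ell G_\ell\,(j_{t-\tau_\ell}-j_t)\quad(1\le t\le N),\qquad w^*=\sum_{t=1}^Nx_t[\xi]_t. \tag{10}$$

Let $\zeta_{\ell,t}\perp\xi$ be unit vectors for $1\le t\le T$, and let $\zeta_{\ell,t}=0$ for $t>T$. For $1-\tau_\ell\le s\le T$, set

$$X_{\ell,s}=\frac{[\xi+\zeta_{\ell,s}]_s}{x_s}-\frac{[\xi-\zeta_{\ell,s+\tau_\ell}]_{s+\tau_\ell}}{x_{s+\tau_\ell}},\qquad f_\ell(w)=\alpha G_\ell\sum_sj_s\,\big|X_{\ell,s}^\top(w-w^*)\big|,$$

where the first term of $X_{\ell,s}$ is omitted for $s\le0$. For each $\ell$ these vectors are orthogonal, and $X_{\ell,s}^\top w^*=0$ for $s\ge1$. So Lemma 14 applies.

**Optimality of $w^*$** The vector $g_\ell=\alpha G_\ell\sum_sj_sX_{\ell,s}$ belongs to $\partial f_\ell(w^*)$. Its block $t$ is

$$\frac{\alpha G_\ell}{x_t}\big[(j_t-j_{t-\tau_\ell})\,\xi+(j_t+j_{t-\tau_\ell})\,\zeta_{\ell,t}\big].$$

By (10), $\lambda w^*+\sum_\ell g_\ell$ is orthogonal to $H$. Thus $w^*$ is optimal when $h$ is the indicator of $H$.

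Suppose that $2\max_\ell G_\ell<\sum_\ell G_\ell$. For large $t_0$, the ratios $j_{t-\tau_\ell}/j_t$ with $1\le t\le T$ are uniformly close to 1. The numbers $G_\ell(j_t+j_{t-\tau_\ell})$ are then the side lengths of a closed polygon for each such $t$. Choosing the $\zeta_{\ell,t}$ along its sides makes $\lambda w^*+\sum_\ell g_\ell=0$, so $w^*$ is optimal with $h=0$.

**Lipschitz constants** By orthogonality, every subgradient of $f_\ell$ has norm at most $\|g_\ell\|$, and

$$\frac{\|g_\ell\|^2}{G_\ell^2}\le\alpha\lambda\sum_{t=1}^N\frac{2(j_t^2+j_{t-\tau_\ell}^2)}{\sum_kG_k(j_{t-\tau_k}-j_t)} .$$

For $t\le T$ we have $j_{t-\tau_k}-j_t=\tau_kj_tj_{t-\tau_k}\ge\tau_kj_t^2$. The $t$-th term is thus at most $(4/\Gamma)(j_{t-\tau_{\max}}/j_t)^2=4/\Gamma+O(1/t)$. Each of the $\tau_{\max}$ terms with $t>T$ is at most $2j_{t-\tau_\ell}/G_\ell=O(1/T)$. The sum is therefore at most $4T/\Gamma+O(\log T)$. We can choose $\alpha=(1-o(1))\Gamma/(4\lambda T)$ so that every $f_\ell$ is $G_\ell$-Lipschitz.

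**Error at tick $T$** By Lemma 14 and (10),

$$\|w-w^*\|^2\ge\sum_{t>T}x_t^2=\frac\alpha\lambda\sum_\ell G_\ell\sum_{s=T-\tau_\ell+1}^Tj_s\ge\frac{\alpha\Gamma}{\lambda(T+t_0)}=(1-o(1))\frac{\Gamma^2}{4\lambda^2T^2}.$$

■

## 9. Conclusions

We have treated the division of the regularizer in the distributed dual formulation as a design choice. The best shares are approximately proportional to $L_\ell\tau_\ell^2$ for ill-conditioned smooth problems, and proportional to $G_\ell\tau_\ell$ for Lipschitz problems. With these shares, a method that exchanges one vector per message attains the optimal exponent in the first case and the optimal leading constant in the second. The results are theoretical, and we have not tested the method experimentally. The exact exponent for blocking machines remains open; it lies between $\theta_*/2$ and $\theta_*$.
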